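# A Short Convergence Proof for a Distributed Augmented Lagrangian Resource Allocation Algorithm

Claude

*Autonomous unpublished manuscript*

Abstract— **This paper gives a short proof of Kia's convergence theorem for a distributed Augmented Lagrangian resource allocation algorithm. The setting is a fixed connected undirected graph, convex differentiable local costs, a problem that has a minimizer, and integrator states that initially sum to zero. The theorem states that, for a penalty weight $\rho\in(0,1)$, the agents converge to a single KKT point. The existing proof uses a change of coordinates, the invariance principle and a semistability theorem. We replace these with one inequality between two arbitrary trajectories, which shows that the velocity of the algorithm is square integrable. The same argument gives an $o(t^{-1/2})$ decay of the KKT residuals for $\rho\in(0,1)$. A separate computation extends convergence, without a rate, to every $\rho>0$.**

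## I. Introduction

In in-network resource allocation, agents share a fixed demand at least total cost while communicating only with their neighbors. Economic dispatch is the standard example. Kia [1] proposed a continuous-time Augmented Lagrangian algorithm for this task. Its main guarantee, [1, Theorem 5.1], is convergence to one optimal point for convex differentiable costs and a penalty weight $\rho\in(0,1)$, even when the minimizers form a continuum.

The proof sketched in [1] begins with an orthogonal change of coordinates and a quadratic Lyapunov function. The invariance principle is invoked to reach the set of equilibria. A second change of variables shows that each equilibrium is stable, and a semistability theorem then gives convergence to a point. Moradian and Kia [2] treat a cluster-based variant with the same Lyapunov, invariance and semistability tools, assuming locally Lipschitz gradients. These are the closest works that we know. For centralized augmented saddle flows, [3] also relies on an invariance argument. Saddle-point dynamics are known to be nonexpansive in the Euclidean norm (see, e.g., [4]–[6]). However, the algorithm of [1] is not in saddle-point form, because its integrator state enters the equation of the decision variable while the reverse coupling is absent.

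In this paper, we keep the quadratic form of [1] but evaluate it on the difference of *any two* trajectories, in the original variables. We then compare a trajectory with an equilibrium, with its own time shift, and with one of its cluster points. The first two comparisons show that the velocity is square integrable, so some cluster point is an equilibrium. The third shows that this point is the limit. No invariant set has to be identified, and no stability theorem is used. Beyond calculus, the proof needs only the existence theorem for differential equations and Fatou's lemma. It also establishes uniqueness of trajectories, which needs an argument because the gradients may fail to be locally Lipschitz.

The individual devices are classical. Comparison with a time shift, and the resulting monotonicity of the speed, come from the theory of contraction semigroups [7]; see [6] for that theory and decay estimates in the Arrow–Hurwicz setting. The last comparison is the usual Fejér argument [8, Chapter 5]. Our contribution is to observe that, for this algorithm, the time shift controls exactly the part of the velocity that the Lyapunov estimate of [1] leaves uncontrolled. We also prove two complements, on which the main proof does not depend: a residual rate for $\rho\in(0,1)$, and convergence for $\rho\geq1$.

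## II. Notations and Definitions

We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $\mathcal L_2$ for the square integrable vector functions on $[0,\infty)$. Superscripts label agents, and bold letters stack their variables, as in $\mathbf x=(x^1,\dots,x^N)$.

As in [1], a *connected graph* $\mathcal G$ is undirected, with weights $\mathsf a_{ij}=\mathsf a_{ji}\geq0$. Its Laplacian, defined by $(\mathbf L\mathbf y)^i=\sum_j\mathsf a_{ij}(y^i-y^j)$, is symmetric and positive semidefinite, with kernel spanned by $\mathbf 1$. Let $\lambda_N$ be its largest eigenvalue and $\mathbf L^\dagger$ its pseudoinverse, which is also symmetric and positive semidefinite. Then

$$\|\mathbf L\mathbf q\|^2\leq\lambda_N\,\mathbf q^\top\mathbf L\mathbf q,\tag{1a}$$

$$\mathbf p^\top\mathbf L^\dagger\mathbf L\mathbf q=\mathbf p^\top\mathbf q\quad\text{if }\mathbf 1^\top\mathbf p=0.\tag{1b}$$

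We use Peano's existence theorem in the following form [9, Chapter II]. If $\mathbf F:\mathbb R^n\to\mathbb R^n$ is continuous, then from every initial point $\dot{\mathbf z}=\mathbf F(\mathbf z)$ has a $C^1$ solution on a maximal interval $[0,T)$, and $T=\infty$ if that solution is bounded. A *trajectory* is any such maximal solution.

## III. Problem Statement

Each agent $i\in\{1,\dots,N\}$ has a convex differentiable cost $f^i:\mathbb R\to\mathbb R$. Given a demand $\mathsf b\in\mathbb R$, the network must solve

$$\min_{\mathbf x\in\mathbb R^N}\ f(\mathbf x)=\sum\nolimits_{i=1}^Nf^i(x^i)\quad\text{subject to}\quad\mathbf 1^\top\mathbf x=\mathsf b.\tag{2}$$

The derivative of a convex differentiable function on $\mathbb R$ is continuous and nondecreasing. Hence $\nabla f$ is continuous and

$$(\mathbf x-\hat{\mathbf x})^\top(\nabla f(\mathbf x)-\nabla f(\hat{\mathbf x}))\geq0\quad\text{for all }\mathbf x,\hat{\mathbf x}\in\mathbb R^N.\tag{3}$$

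We keep the standing assumption of [1].

*Assumption 1:* Problem (2) has a minimizer.

The KKT conditions for a pair $(\mathsf y^\star,\mathbf x^\star)\in\mathbb R\times\mathbb R^N$ are

$$\nabla f(\mathbf x^\star)+\mathsf y^\star\mathbf 1=\mathbf 0,\qquad\mathbf 1^\top\mathbf x^\star=\mathsf b.\tag{4}$$

At a minimizer, $\nabla f$ is orthogonal to every vector with zero sum, so it is a multiple of $\mathbf 1$. Thus (4) has a solution under Assumption 1. Conversely, by convexity, every $\mathbf x^\star$ satisfying (4) is a minimizer.

## IV. Distributed Augmented Lagrangian Algorithm and Its Equilibria

Let $\sum_i\bar{\mathsf b}^i=\mathsf b$. In the algorithm of [1, Eq. (9)], agent $i$ runs

$$\begin{aligned}
\dot v^i&=\sum\nolimits_j\mathsf a_{ij}(y^i-y^j),\\
\dot y^i&=(x^i-\bar{\mathsf b}^i)-\sum\nolimits_j\mathsf a_{ij}(y^i-y^j)-v^i,\\
\dot x^i&=-\nabla f^i(x^i)-\rho(x^i-\bar{\mathsf b}^i)+\rho v^i-y^i.
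\end{aligned}\tag{5}$$

In terms of the mismatch $\mathbf e=\mathbf x-\bar{\mathbf b}-\mathbf v$, this reads

$$\dot{\mathbf v}=\mathbf L\mathbf y,\qquad\dot{\mathbf y}=\mathbf e-\mathbf L\mathbf y,\qquad\dot{\mathbf x}=-\nabla f(\mathbf x)-\mathbf y-\rho\,\mathbf e.\tag{6}$$

We abbreviate (6) as $\dot{\mathbf z}=\mathbf F(\mathbf z)$, where $\mathbf z=(\mathbf v,\mathbf y,\mathbf x)$ and $\mathbf F$ is continuous. Since $\mathbf 1^\top\mathbf L=\mathbf 0$, a trajectory that starts in the subspace $\mathcal S=\{\mathbf z:\mathbf 1^\top\mathbf v=0\}$ stays in it.

**Lemma 4.1** *(Equilibria of (5)):* Let $\mathcal G$ be connected. The zeros of $\mathbf F$ in $\mathcal S$ are exactly the points $(\mathbf x^\star-\bar{\mathbf b},\,\mathsf y^\star\mathbf 1,\,\mathbf x^\star)$ for which $(\mathsf y^\star,\mathbf x^\star)$ satisfies (4).

*Proof:* By (6), $\mathbf F(\mathbf z)=\mathbf 0$ means $\mathbf L\mathbf y=\mathbf 0$, $\mathbf e=\mathbf 0$ and $\nabla f(\mathbf x)+\mathbf y=\mathbf 0$. The first equation says that $\mathbf y$ is a multiple of $\mathbf 1$. The second says that $\mathbf v=\mathbf x-\bar{\mathbf b}$, and then $\mathbf 1^\top\mathbf v=0$ is equivalent to $\mathbf 1^\top\mathbf x=\mathsf b$. □

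## V. Convergence of the Distributed Algorithm

The following is [1, Theorem 5.1], with existence and uniqueness of trajectories made explicit.

**Theorem 5.1** *(Convergence of (5) for convex costs):* Let $\mathcal G$ be connected, let each $f^i$ be convex and differentiable, and let Assumption 1 hold. Suppose that $\sum_i\bar{\mathsf b}^i=\mathsf b$ and $\rho\in(0,1)$. Then every initial condition with $\sum_iv^i(0)=0$ gives a unique trajectory of (5), defined for all $t\geq0$. Moreover, there is a solution $(\mathsf y^\star,\mathbf x^\star)$ of (4) such that $(y^i(t),x^i(t))\to(\mathsf y^\star,\mathsf x_i^\star)$ for every $i$ as $t\to\infty$.

*Proof:* Let $\mathbf z$ and $\hat{\mathbf z}$ be two trajectories in $\mathcal S$. Put

$$(\mathbf p,\mathbf q,\mathbf r)=\mathbf z-\hat{\mathbf z},\qquad\mathbf d=\mathbf e-\hat{\mathbf e}=\mathbf r-\mathbf p,\qquad\mathbf h=\nabla f(\mathbf x)-\nabla f(\hat{\mathbf x}).$$

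Then $\mathbf 1^\top\mathbf p=0$, and (6) gives

$$\dot{\mathbf p}=\mathbf L\mathbf q,\qquad\dot{\mathbf q}=\mathbf d-\mathbf L\mathbf q,\qquad\dot{\mathbf r}=-\mathbf h-\mathbf q-\rho\,\mathbf d.\tag{7}$$

The quadratic form

$$V(\mathbf p,\mathbf q,\mathbf r)=\tfrac12\big(\|\mathbf r\|^2+\mathbf p^\top\mathbf L^\dagger\mathbf p+(1-\rho)\|\mathbf q\|^2+\rho\|\mathbf p+\mathbf q\|^2\big)\tag{8}$$

is positive definite because $0<\rho<1$. We differentiate its four terms in order, using (7) and (1b), and then apply $\mathbf d=\mathbf r-\mathbf p$ and (3):

$$\begin{aligned}
\tfrac{d}{dt}V(\mathbf z-\hat{\mathbf z})
&=-\mathbf r^\top(\mathbf h+\mathbf q+\rho\mathbf d)+\mathbf p^\top\mathbf q+(1-\rho)\mathbf q^\top(\mathbf d-\mathbf L\mathbf q)+\rho(\mathbf p+\mathbf q)^\top\mathbf d\\
&=-\mathbf r^\top\mathbf h-\rho\|\mathbf d\|^2-(1-\rho)\mathbf q^\top\mathbf L\mathbf q\\
&\leq-\rho\|\mathbf d\|^2-(1-\rho)\mathbf q^\top\mathbf L\mathbf q.
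\end{aligned}\tag{9}$$

In particular, $V(\mathbf z-\hat{\mathbf z})$ is nonincreasing, which proves uniqueness. We now fix $\mathbf z$ and make three choices of $\hat{\mathbf z}$.

*1) An equilibrium.* By Assumption 1 and Lemma 4.1, there is a constant trajectory $\hat{\mathbf z}$ in $\mathcal S$, and it has $\hat{\mathbf e}=\mathbf L\hat{\mathbf y}=\mathbf 0$. By (9), $\mathbf z$ is bounded, hence defined on $[0,\infty)$, and

$$\int_0^\infty\big(\rho\|\mathbf e\|^2+(1-\rho)\mathbf y^\top\mathbf L\mathbf y\big)\,dt\leq V(\mathbf z(0)-\hat{\mathbf z}).$$

With (1a), this gives $\mathbf e,\mathbf L\mathbf y\in\mathcal L_2$. Therefore $\dot{\mathbf v},\dot{\mathbf y}\in\mathcal L_2$ by (6).

*2) A time shift.* Take $\hat{\mathbf z}(t)=\mathbf z(t+\tau)$ with $\tau>0$. Integrating (9) and dividing by $\tau^2$ gives

$$\rho\int_0^\infty\Big\|\frac{\mathbf e(t+\tau)-\mathbf e(t)}{\tau}\Big\|^2dt\leq V\Big(\frac{\mathbf z(\tau)-\mathbf z(0)}{\tau}\Big).$$

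As $\tau\to0$, Fatou's lemma yields $\rho\int_0^\infty\|\dot{\mathbf e}\|^2dt\leq V(\dot{\mathbf z}(0))$. Therefore $\dot{\mathbf x}=\dot{\mathbf e}+\dot{\mathbf v}\in\mathcal L_2$.

*3) A cluster point.* We now have $\mathbf F(\mathbf z)=\dot{\mathbf z}\in\mathcal L_2$, so $\mathbf F(\mathbf z(t_k))\to\mathbf 0$ for some times $t_k\to\infty$. Since $\mathbf z$ is bounded, we may pass to a subsequence with $\mathbf z(t_k)\to\mathbf z_\infty\in\mathcal S$. By continuity, $\mathbf F(\mathbf z_\infty)=\mathbf 0$, so we can take $\hat{\mathbf z}\equiv\mathbf z_\infty$. Then $V(\mathbf z(t)-\mathbf z_\infty)$ is nonincreasing and tends to zero along $t_k$. Hence $\mathbf z(t)\to\mathbf z_\infty$, and Lemma 4.1 shows that this limit has the required form. □

The same estimates give a rate for the disagreement between the agents and for the residuals of (4).

**Proposition 5.1** *(Decay of the KKT residuals):* Under the hypotheses of Theorem 5.1, as $t\to\infty$,

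$$\|\mathbf L\mathbf y(t)\|+|\mathbf 1^\top\mathbf x(t)-\mathsf b|+\|\nabla f(\mathbf x(t))+\mathbf y(t)\|=o(t^{-1/2}).$$

*Proof:* By (9), $V\big((\mathbf z(t+\tau)-\mathbf z(t))/\tau\big)$ is nonincreasing in $t$. So is its limit $V(\dot{\mathbf z}(t))$ as $\tau\to0$. Since $\dot{\mathbf z}\in\mathcal L_2$,

$$\tfrac t2\,V(\dot{\mathbf z}(t))\leq\int_{t/2}^tV(\dot{\mathbf z}(s))\,ds\to0.$$

Thus $\|\dot{\mathbf z}(t)\|=o(t^{-1/2})$. The claim follows from $\mathbf L\mathbf y=\dot{\mathbf v}$, $\mathbf e=\dot{\mathbf v}+\dot{\mathbf y}$, $\mathbf 1^\top\mathbf x-\mathsf b=\mathbf 1^\top\mathbf e$ and $\nabla f(\mathbf x)+\mathbf y=-\dot{\mathbf x}-\rho\mathbf e$. □

Next, we show that convergence does not require $\rho<1$. The variant in [2] admits arbitrary positive penalty weights, but it also multiplies the gradient and the multiplier by $1+\rho$. Its relative penalty weight $\rho/(1+\rho)$ therefore remains below one. The following result, proved in the Appendix, concerns the unmodified algorithm.

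**Proposition 5.2** *(Convergence of (5) for large penalty weights):* Keep the hypotheses of Theorem 5.1, but let $\rho\geq1$. Then every trajectory with $\sum_iv^i(0)=0$ is defined for all $t\geq0$, and $(\mathbf y(t),\mathbf x(t))\to(\mathsf y^\star\mathbf 1,\mathbf x^\star)$ for some solution $(\mathsf y^\star,\mathbf x^\star)$ of (4).

## VI. An Example

The condition $\rho>0$ cannot be dropped. Let every $f^i$ be zero, and let $\sigma=\mathbf 1^\top\mathbf x-\mathsf b$ be the constraint violation along a trajectory in $\mathcal S$. Summing (5) over the agents gives $\mathbf 1^\top\dot{\mathbf y}=\sigma$ and $\dot\sigma=-\mathbf 1^\top\mathbf y-\rho\sigma$. Hence

$$\ddot\sigma+\rho\dot\sigma+\sigma=0.$$

The violation decays for every $\rho>0$. For $\rho=0$ and $\sigma(0)\neq0$, it oscillates with constant amplitude.

## VII. Conclusions

We proved the convergence theorem of [1], under its original hypotheses, by applying the single inequality (9) three times. Square integrability of the velocity takes the place of the invariance analysis, and it also gives a residual rate for $\rho\in(0,1)$. Convergence persists for all $\rho\geq1$, where we have not established a rate. We did not revisit the exponential convergence results of [1] for strongly convex costs.

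## Appendix

*Proof of Proposition 5.2*

The computation (9) is valid for every $\rho$. For $\rho\geq1$, however, $V$ need not be positive definite or nonincreasing. We correct it with a term that contains the cost, as in the Lur'e–Postnikov functions behind the Popov criterion [10, Section 7.1].

Let $\hat{\mathbf z}\in\mathcal S$ be any equilibrium, and keep the notation of (7). By convexity,

$$D=f(\mathbf x)-f(\hat{\mathbf x})-\nabla f(\hat{\mathbf x})^\top\mathbf r\geq0,$$

and $\dot D=\mathbf h^\top\dot{\mathbf r}$. Define

$$U=D+\mathbf q^\top\mathbf d+\tfrac\rho2\|\mathbf d\|^2+\tfrac{1+\rho}2\,\mathbf q^\top\mathbf L\mathbf q,\qquad W=V+\rho\,U.$$

Using (7) and $\dot{\mathbf d}=\dot{\mathbf r}-\mathbf L\mathbf q$, we obtain

$$\begin{aligned}
\dot U&=\mathbf h^\top\dot{\mathbf r}+(\mathbf q+\rho\mathbf d)^\top(\dot{\mathbf r}-\mathbf L\mathbf q)+(\mathbf d+(1+\rho)\mathbf L\mathbf q)^\top(\mathbf d-\mathbf L\mathbf q)\\
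&=-\|\dot{\mathbf r}\|^2+\|\mathbf d\|^2-\mathbf q^\top\mathbf L\mathbf q-(1+\rho)\|\mathbf L\mathbf q\|^2.
\end{aligned}$$

Adding $\rho$ times this identity to (9) gives

$$\dot W\leq-\mathbf q^\top\mathbf L\mathbf q-\rho\|\dot{\mathbf r}\|^2-\rho(1+\rho)\|\mathbf L\mathbf q\|^2.\tag{10}$$

Completing squares with the help of (1b) gives

$$2W=\|\mathbf r\|^2+\rho\|\mathbf p\|^2+\|\mathbf q+\rho\mathbf d\|^2+(\mathbf p+\rho\mathbf L\mathbf q)^\top\mathbf L^\dagger(\mathbf p+\rho\mathbf L\mathbf q)+\rho\,\mathbf q^\top\mathbf L\mathbf q+2\rho D.$$

Every term is nonnegative, and the first three form a positive definite quadratic form in $(\mathbf p,\mathbf q,\mathbf r)$. Thus, on $\mathcal S$, the function $W$ is continuous, vanishes at $\hat{\mathbf z}$, and satisfies $W\geq c\|\mathbf z-\hat{\mathbf z}\|^2$ for some $c>0$.

By (10), $\mathbf z$ is bounded and hence defined on $[0,\infty)$. Integrating (10) shows that $\mathbf q^\top\mathbf L\mathbf q$ is integrable and that $\dot{\mathbf x}=\dot{\mathbf r}$ and $\dot{\mathbf v}=\mathbf L\mathbf q$ belong to $\mathcal L_2$. Moreover, (9) gives

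$$\rho\|\mathbf d\|^2\leq-\dot V+(\rho-1)\mathbf q^\top\mathbf L\mathbf q.$$

Since $V$ is bounded along the trajectory, it follows that $\mathbf d\in\mathcal L_2$, and so $\dot{\mathbf y}=\mathbf d-\mathbf L\mathbf q\in\mathcal L_2$.

Thus $\mathbf z$ is bounded and $\dot{\mathbf z}\in\mathcal L_2$. As in step 3 of the proof of Theorem 5.1, there are times $t_k\to\infty$ along which $\mathbf z$ tends to an equilibrium $\mathbf z_\infty\in\mathcal S$. The function $W$ built from $\hat{\mathbf z}=\mathbf z_\infty$ is nonincreasing along the trajectory and tends to zero along $t_k$. Hence $\mathbf z(t)\to\mathbf z_\infty$, and Lemma 4.1 identifies the limit. □
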